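\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\paradot}[1]{\medskip\noindent{\bf\boldmath #1.}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\medskip}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\Amin}{A^{\min}}

\begin{document}
\title{\bf Smallest Robust Credible Sets for\\ the Imprecise Dirichlet Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust credible set has posterior probability at least $\alpha$ under every prior in a given class. We determine the smallest such set for the Imprecise Dirichlet Model (IDM) with any number $d$ of categories. For the customary prior strengths $s\le2$, the solution is exact as soon as each category has been observed twice. It is a convex level set of a mixture of $d$ extreme posteriors. Its volume exceeds that of an ordinary highest density region by at most a dimension-free factor, whose best value we find for integer $s$. In contrast, the union of the individual highest density regions can be too large by a factor of order $(\log d)^s$. We also take up Hutter's question of when the smallest set lies inside this union. It does for unimodal intervals, and for the chances in the IDM once all counts are large. For the log-odds it can fail at arbitrarily large sample sizes.
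\end{abstract}

\tableofcontents

\section{Introduction}\label{secInt}

This paper solves the minimum volume problem for credible sets in Walley's Imprecise Dirichlet Model \cite{Wal,Ber}. Given counts $n_1,\dots,n_d$, the IDM describes the unknown chances $\pi$ by the family of posteriors $P_t=\Dir(n_1+st_1,\dots,n_d+st_d)$. Here $t$ runs through the probability simplex $\Delta$, and the prior strength $s$ is usually 1 or 2. Each $P_t$ has a highest posterior density (HPD) region $A_t$ of level $\alpha$. The analogue for the whole family is
\begin{equation}\label{Amin}
\Amin:=\arg\min\{\Vol(A):\ P_t(A)\ge\alpha\ \text{ for all }t\in\Delta\}.
\end{equation}
This is an optimization over all measurable sets under a continuum of constraints. Hutter \cite[Sec.~8]{Hut} formulated it for the IDM, pointed out its difficulty, and used the conservative substitute $\bigcup_tA_t$. He left open under which conditions $\Amin\subseteq\bigcup_tA_t$.

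Sets like \eqref{Amin} are also called imprecise highest density regions. They have been studied for intervals of measures \cite{Coo}, contaminated priors \cite{SBB} and set-identified models \cite{GK}, and recently in machine learning \cite{CSH,CPCM}. Related work finds the regions whose posterior probability is least sensitive to contamination \cite{Was,AE}. The IDM does not have the linear structure of contamination classes: $P_t$ is in general not a mixture of the posteriors at the vertices of $\Delta$. We know of no earlier solution of \eqref{Amin} for it.

We obtain three main results. Write $n_*=\min_in_i$, and suppose for this summary that $s\le2$ and $n_*\ge2$.
\begin{itemize}
\item {\it The exact solution} (Theorem \ref{thExact}). The set $\Amin$ is unique and convex, and has the form
\[
\Amin=\Big\{\pi:\ \prod_j\pi_j^{n_j-1}\cdot\sum_i\lambda_i'\pi_i^s\ge1\Big\}.
\]
The weights come from a concave maximization in $d$ variables. The same method solves the problem for the log-odds and for every linear function of $\pi$.
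\item {\it The price of robustness} (Theorems \ref{thPrice} and \ref{thUnion}). Let $A_0$ be the HPD region under Haldane's prior. Then
\[
1\le\frac{\Vol(\Amin)}{\Vol(A_0)}\le\frac{n_*}{n_*-1}\quad(s=1),\qquad
1\le\frac{\Vol(\Amin)}{\Vol(A_0)}\le\frac{n_*(n_*+1)}{(n_*-1)^2}\quad(s=2)
\]
for all $d$ and $\alpha$, and the upper bounds are best possible. No dimension-free bound holds for $\bigcup_tA_t$. So in high dimension almost all the volume of the union is unnecessary for robustness.
\item {\it Containment} (Theorems \ref{thGen} and \ref{thCont}). We give two general sufficient conditions for $\Amin\subseteq\bigcup_tA_t$, and prove the inclusion for the chances when $n_*\ge n_0(d,s,\alpha)$. We disprove it for the log-odds, although these have a log-concave exponential family of posteriors with a convex parameter set.
\end{itemize}

Section \ref{secIDM} fixes notation and recalls the duality for finitely many posteriors. Section \ref{secConv} computes the lower probability of every convex event. Section \ref{secExact} combines the two to find $\Amin$. Section \ref{secPrice} compares volumes, Section \ref{secCont} treats containment, and Section \ref{secConc} concludes. Appendix \ref{secExp} proves an expansion used in Section \ref{secCont}, and Appendix \ref{secSymb} lists the symbols.

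\section{The IDM and Robust Credible Sets}\label{secIDM}

We first describe the posteriors and the volumes to be minimized. We then solve the simpler problem in which there are only finitely many constraints.

\paradot{Dirichlet posteriors}
For a vector $a$ let $a_+=\sum_ia_i$. For nonzero $a\in[0,\infty)^d$, $\Dir(a)$ is the law of $G/G_+$, where the $G_i$ are independent Gamma variables of shape $a_i$ and scale 1, with $G_i=0$ if $a_i=0$. The vector $G/G_+$ is independent of $G_+$. Throughout, $d\ge2$, $s>0$ and $0<\alpha<1$, and $\mathbf n=(n_1,\dots,n_d)$ is a count vector of total $n\ge1$. With $e_i$ the $i$th unit vector, put
\[
P_t=\Dir(\mathbf n+st),\qquad P_i=\Dir(\mathbf n+se_i),\qquad P_0=\Dir(\mathbf n).
\]
We call $P_1,\dots,P_d$ the {\em vertex posteriors}. If $s$ is an integer, then Haldane's posterior $P_0$ is a mixture of the $P_t$. To see this, multiply $P_0$ by $1=(\pi_+)^s$ and expand the power.

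\paradot{Volumes}
A smallest set depends on the parametrization. We use
\[
\Vol(d\pi)=\prod_i\pi_i^{b-1}\,d\pi_1\cdots d\pi_{d-1},\qquad b\in\{0,1\}.
\]
For $b=1$ this is Lebesgue measure for the {\em chances}. For $b=0$ it is Lebesgue measure for the {\em log-odds} $\log(\pi_i/\pi_d)$, $i<d$. If all counts are positive, the density of $P_t$ with respect to $\Vol$ is
\[
p_t(\pi)=\frac{\prod_i\pi_i^{n_i-b+st_i}}{Z(\mathbf n+st)},\qquad Z(a)=\frac{\prod_i\Gamma(a_i)}{\Gamma(a_+)} .
\]
The HPD region of a density $p$ is the set $\{p\ge c\}$ of $p$-probability $\alpha$. We write $A_t$, $A_i$, $A_0$ for the HPD regions of $p_t$, $p_i$, $p_0$.

\paradot{Finitely many constraints}
The next statement is a form of the generalized Neyman--Pearson lemma \cite{DW}. We include the short proof.

\begin{theorem}[Least favourable mixture]\label{thDual}
Let $p_1,\dots,p_d$ be any probability densities with respect to a $\sigma$-finite measure $\Vol$. For $\lambda\in[0,\infty)^d$ let $g_\lambda=\sum_i\lambda_ip_i$, and assume that $\Vol\{g_\lambda=1\}=0$ for every $\lambda$. Then the concave function
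\[
\Psi(\lambda)=\int\min\{g_\lambda,1\}\,d\Vol-(1-\alpha)\lambda_+
\]
attains its maximum. The maximizers are exactly the $\lambda$ for which $A=\{g_\lambda\ge1\}$ satisfies
\begin{equation}\label{KKT}
P_i(A)\ge\alpha\ \text{ for all }i,\qquad P_i(A)=\alpha\ \text{ whenever }\lambda_i>0 .
\end{equation}
Up to null sets, this $A$ is the only smallest set with $P_i(A)\ge\alpha$ for all $i$. It has volume $\Psi(\lambda)$ and is the HPD region of $\bar p=g_\lambda/\lambda_+$.
\end{theorem}

\paradot{Proof}
By dominated convergence, $\int\min\{g_\lambda,1\}\le\sum_i\int\min\{\lambda_+p_i,1\}=o(\lambda_+)$ as $\lambda_+\to\infty$. So the maximum exists. Dominated convergence also gives $\partial_i\Psi=\alpha-P_i(A)$. Hence \eqref{KKT} characterizes the maximizers, and it excludes $\lambda=0$. If $P_i(A')\ge\alpha$ for all $i$, then
\[
\Vol(A')\ \ge\ \alpha\lambda_+-\int_{A'}(g_\lambda-1)\ \ge\ \alpha\lambda_+-\int(g_\lambda-1)^+\ =\ \Psi(\lambda).
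\]
Both inequalities are equalities for $A'=A$. The second is strict unless $A'=A$ up to a null set. Finally, \eqref{KKT} gives $\int_A\bar p=\alpha$. \qed

\section{Exact Lower Probabilities of Convex Events}\label{secConv}

In this section we show that the vertex posteriors determine the lower probability of every convex event. Zero counts are allowed here.

\paradot{The prior as a random direction}
In the Gamma representation, the prior adds a random vector to the contribution of the data. The sum of its coordinates is Gamma$(s)$ for every $t$, and only its direction depends on $t$. After averaging over the sum, the probability of a convex event becomes a quasi-concave function of the direction. This step is a version of Ball's theorem on radial integrals of log-concave functions \cite{Bal}, and we follow his argument. We also use Pr\'ekopa's theorem \cite{Pre}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

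\begin{theorem}[Convex events]\label{thConv}
For every convex Borel set $A\subseteq\Delta$,
\[
\min_{t\in\Delta}P_t(A)=\min_{1\le i\le d}P_i(A).
\]
If $s$ is an integer, then moreover $\Dir(\mathbf n+a)(A)\ge\min_{1\le i\le d}P_i(A)$ for all $a\ge0$ with $a_+\le s$.
\end{theorem}

\paradot{Proof}
Let $C=\{\rho\pi:\rho>0,\ \pi\in A\}$, a convex cone. Let $G$ have independent Gamma$(n_i)$ coordinates. The counts are integers, so each coordinate is either zero or has a log-concave density. Hence $f(y)=\Pr[G+y\in C]$ is log-concave.

Given $a$, take further independent Gamma variables $G'_1,\dots,G'_d,G''$ of shapes $a_1,\dots,a_d,s-a_+$. Their sum $R$ is Gamma$(s)$ and is independent of $Q=(G_1',\dots,G_d')/R$. Therefore
\[
\Dir(\mathbf n+a)(A)=E[f(RQ)]=E[\phi(Q)],\qquad
\phi(q):=\frac1{\Gamma(s)}\int_0^\infty\rho^{s-1}e^{-\rho}f(\rho q)\,d\rho .
\]
We claim that $\phi(q)\ge\min\{\phi(q_1),\phi(q_2)\}$ for each convex combination $q=\vartheta_1q_1+\vartheta_2q_2$. We may assume $\phi(q_j)>0$. Let $\rho_j(\tau)$, $0<\tau<1$, be the quantile function of the density proportional to $\rho^{s-1}e^{-\rho}f(\rho q_j)$. This density is positive and continuous inside its supporting interval, so $\rho_j$ is increasing and continuously differentiable. Define $\rho(\tau)$ by $1/\rho=\sum_j\vartheta_j/\rho_j$, and put $\omega_j=\vartheta_j\rho/\rho_j$. Then $\omega_1+\omega_2=1$ and
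\[
(\rho,\rho q)=\sum_j\omega_j\,(\rho_j,\rho_jq_j),\qquad
\frac{\rho'}\rho=\sum_j\omega_j\frac{\rho_j'}{\rho_j}.
\]
The function $(\rho,y)\mapsto\rho^se^{-\rho}f(y)$ is log-concave. Together with the arithmetic-geometric mean inequality this gives
\[
\rho^{s}e^{-\rho}f(\rho q)\frac{\rho'}\rho\ \ge\ \prod_j\Big[\rho_j^{s}e^{-\rho_j}f(\rho_jq_j)\frac{\rho_j'}{\rho_j}\Big]^{\omega_j}
=\ \Gamma(s)\prod_j\phi(q_j)^{\omega_j}\ \ge\ \Gamma(s)\min_j\phi(q_j).
\]
Integration over $\tau$ proves the claim.

If $a=st$, then $Q\in\Delta$, so $\phi(Q)\ge\min_i\phi(e_i)=\min_iP_i(A)$. If $a_+<s$, then $Q$ lies in the convex hull of $0,e_1,\dots,e_d$, and $\phi(0)=P_0(A)$. For integer $s$ this last value is also at least $\min_iP_i(A)$, because $P_0$ is a mixture of the $P_t$. \qed

For instance, if $\mathcal F$ is concave, such as the entropy, then $\{\mathcal F\ge c\}$ is convex. The robust lower credible limit of $\mathcal F$ is thus exactly the least of $d$ ordinary posterior quantiles, at every sample size.

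\section{Exact Smallest Robust Credible Sets}\label{secExact}

We now solve \eqref{Amin} under the condition
\begin{equation}\label{count}
n_*\ \ge\ \max\{2,\ 1+\tfrac12s(s-1)\}.
\end{equation}
For $s\le2$ this says that every category has been observed at least twice.

\paradot{Dropping constraints}
Discard all constraints in \eqref{Amin} except the $d$ at the vertices. Theorem \ref{thDual} solves what remains. If its solution is convex, then Theorem \ref{thConv} restores the discarded constraints. So it is enough to show that mixtures of vertex posteriors are log-concave.

\begin{theorem}[Smallest robust credible set]\label{thExact}
Assume \eqref{count}. For the chances $(b=1)$ and the log-odds $(b=0)$, problem \eqref{Amin} has a solution that is unique up to null sets. It is the convex subset of $\Delta$ given by
\begin{equation}\label{sol}
\Amin=\Big\{\pi:\ \prod_j\pi_j^{n_j-b}\cdot\sum_i\frac{\lambda_i\,\pi_i^s}{Z(\mathbf n+se_i)}\ \ge\ 1\Big\},
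\end{equation}
where $\lambda$ maximizes $\Psi$ for the vertex posteriors.

More generally, let $\theta=\sum_i\pi_ic_i$ with vectors $c_i$ that are not all equal, and measure volume in their affine hull. Then the smallest robust credible set for $\theta$ is the set that Theorem \ref{thDual} gives for the densities of $\theta$ under $P_1,\dots,P_d$. It is convex and unique up to null sets.
\end{theorem}

\paradot{Proof}
Fix $\lambda\ne0$ and an interior point $\pi$, and let $t_i=\lambda_ip_i(\pi)/g_\lambda(\pi)$. Along a line $\pi_i(1+\tau v_i)$, the second derivative of $\log g_\lambda$ at $\tau=0$ is
\[
-\sum_i(n_i-b)v_i^2+s(s-1)\sum_it_iv_i^2-s^2\Big(\sum_it_iv_i\Big)^2
\ \le\ -(n_*-1)\sum_iv_i^2+s(s-1)\Var_t(v),
\]
where $\Var_t(v)$ is the variance of the $v_i$ with weights $t_i$. We have
\[
\Var_t(v)\le\tfrac14(\max_iv_i-\min_iv_i)^2\le\tfrac12\sum_iv_i^2 .
\]
So \eqref{count} makes $\log g_\lambda$ concave. It is analytic and tends to $-\infty$ at the boundary of $\Delta$. It therefore cannot be affine on a segment, and so it is strictly concave.

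It follows that $\{g_\lambda=1\}$ is a null set and that $\{g_\lambda\ge1\}$ is convex. By Theorem \ref{thDual}, \eqref{sol} is the unique smallest set that meets the vertex constraints. By Theorem \ref{thConv} it meets all constraints.

For $\theta$, take $b=1$ and complete $\theta$ to affine coordinates $(\theta,y)$ on $\Delta$. Let $\theta_1\ne\theta_2$ be points at which the marginal of $g_\lambda$ is positive, and put
\[
h(y)=\max_{y_1+y_2=2y}\sqrt{g_\lambda(\theta_1,y_1)\,g_\lambda(\theta_2,y_2)} .
\]
The maximum is attained, so $g_\lambda(\frac{\theta_1+\theta_2}2,y)>h(y)$ wherever $h(y)>0$. By the Pr\'ekopa--Leindler inequality \cite{Pre}, $\int h$ is at least the geometric mean of the marginal at $\theta_1$ and $\theta_2$. Hence the marginal is strictly log-concave. Preimages of convex sets under $\pi\mapsto\theta$ are convex, so the preceding paragraph applies again. \qed

The gradient of $\Psi$ has components $\alpha-P_i\{g_\lambda\ge1\}$. The weights can therefore be computed from samples of $d$ fixed Dirichlet distributions.

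\paradot{A condition on the counts is necessary}
Take $\mathbf n=(1,1)$, $s=2$ and $b=1$. The vertex problem is solved by the U-shaped mixture $\frac32(\pi_1^2+\pi_2^2)$. Its solution omits a central interval, whose probability $1-\alpha$ under the mixture is less than its length. Under $p_{(1/2,1/2)}=6\pi_1\pi_2$, the probability of this interval is greater than its length. So here the vertex solution is not robust.

\begin{example}[Likelihood regions]\rm
For $s=1$ and the log-odds, no optimization is needed. Let $L=\prod_i\pi_i^{n_i}$, and let $A=\{L\ge c\}$ with $P_0(A)=\alpha$. The difference $p_i-p_0$ is proportional to $(n_i-n\pi_i)L$. For $i<d$ this is the derivative of $L$ in the $i$th log-odds. The derivative of $(L-c)^+$ integrates to zero, so $P_i(A)=\alpha$. By symmetry the same holds for $i=d$. Moreover, $A$ is a level set of $p_0=\sum_i\frac{n_i}np_i$. Thus \eqref{KKT} holds, and $\Amin$ is the likelihood region $A$.

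For $d=2$ the same interval is optimal for the chances. Indeed, for $b=1$ the density $p_1\propto L/\pi_2$ is larger at the right endpoint, and $p_2\propto L/\pi_1$ is larger at the left one. So the interval is a level set of some mixture of the two. For the data $\mathbf n=(3,6)$ used in \cite{Hut}, and $\alpha=0.95$, we get for $\pi_1$
\[
\Amin\approx[0.091,\,0.664],\qquad \textstyle\bigcup_tA_t\approx[0.054,\,0.685].\qquad\diamondsuit
\]
\end{example}

\section{The Price of Robustness}\label{secPrice}

In this section we compare the volume of $\Amin$ with that of a single HPD region and with that of the union. Volumes refer to the chances ($b=1$).

\paradot{One virtual observation at a time}
Adding a virtual observation changes a Dirichlet density by an exact divergence. On a level set of the density, this changes the probability only through the divergence of the underlying vector field. For mixtures of vertex posteriors, that divergence has an upper bound which does not involve $d$.

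\begin{theorem}[Dimension-free volume bound]\label{thPrice}
Let $s$ be an integer, assume \eqref{count}, and put
\[
K=\frac{n_*(n_*+1)\cdots(n_*+s-1)}{(n_*-1)^s}.
\]
Then for all $d$, $\alpha$ and $t\in\Delta$,
\begin{equation}\label{price}
\Vol(A_0)\le\Vol(\Amin)\le K\Vol(A_0),\qquad
\Vol(A_0)\le\Big(\frac{n_*}{n_*-1}\Big)^s\Vol(A_t).
\end{equation}
No smaller function of $n_*$ and $s$ can replace $K$.
\end{theorem}

\paradot{Proof}
The first inequality holds because $P_0$ is a mixture of the $P_t$, so that $P_0(\Amin)\ge\alpha$.

{\it One step.} Write $V(p)$ for the least volume of a set of $p$-probability $\alpha$. Let $p$ be a density that is positive and analytic inside $\Delta$ and tends to zero at the boundary. Let $p'=p-\dv(pX)$ be another density, where $X$ is a smooth vector field with $\dv X\le\delta$ for some $0\le\delta<1$. We claim that
\begin{equation}\label{step}
V(p')\le V(p)/(1-\delta).
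\end{equation}
Call the right side $V'$. We may assume $V'<\Vol(\Delta)$. Choose $c>0$ such that $A=\{p\ge c\}$ has volume $V'$. This set contains the HPD region of $p$, so
\[
\int_Ap\ \ge\ \alpha+c\,(V'-V(p))=\alpha+c\delta V'.
\]
The field $(p-c)^+X$ is Lipschitz with compact support, so its divergence integrates to zero. Hence $\int_A\dv(pX)=c\int_A\dv X\le c\delta V'$. This gives $\int_Ap'\ge\alpha$ and proves \eqref{step}.

{\it The vector field.} On the hyperplane $\pi_+=1$ consider $X_i=\pi_i(e_i-\pi)$. Its divergence is $1-d\pi_i$, and the derivative of $\log\pi_j$ along it is $\delta_{ij}-\pi_i$. For the density $f_a$ of $\Dir(a)$ this yields
\[
\dv(f_aX_i)=(a_i-a_+\pi_i)f_a=a_i(f_a-f_{a+e_i}).
\]
Let $\bar\lambda=\lambda/\lambda_+$ with $\lambda$ from Theorem \ref{thExact}, and let $q_k=\sum_i\bar\lambda_if_{\mathbf n+ke_i}$. Then $q_0=p_0$ and $V(q_s)=\Vol(\Amin)$. Also
\[
q_{k+1}=q_k-\dv(q_kX),\qquad X=\sum_i\frac{\omega_iX_i}{n_i+k},\qquad
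\omega_i=\frac{\bar\lambda_if_{\mathbf n+ke_i}}{q_k}.
\]
The weights have the form $\omega_i=c_i\pi_i^k/\sum_jc_j\pi_j^k$ with constants $c_j\ge0$. So the derivative of $\omega_i$ along $X_i$ is $k\omega_i(1-\omega_i)$, and
\[
\dv X=\sum_i\frac{\omega_i\,[\,1-d\pi_i+k(1-\omega_i)\,]}{n_i+k}\ \le\ \frac{k+1}{n_*+k}.
\]
By \eqref{step}, $V(q_{k+1})\le\frac{n_*+k}{n_*-1}V(q_k)$. Multiplying over $k=0,\dots,s-1$ gives the factor $K$.

{\it Comparison with $A_t$.} Under $P_t$ we can write $\pi=(1-W)\pi^0+WQ$ with independent $\pi^0\sim P_0$, $Q\sim\Dir(st)$ and $W\sim\mathrm{Beta}(s,n)$. Given $W$ and $Q$, the event $\pi\in A_t$ confines $\pi^0$ to a set of volume $(1-W)^{1-d}\Vol(A_t)$. Let $F(V)$ be the largest $P_0$-probability of a set of volume at most $V$. This function is concave, so Jensen's inequality gives
$\alpha\le F\big(\Vol(A_t)\,E[(1-W)^{1-d}]\big)$. Since $n\ge dn_*$,
\[
E[(1-W)^{1-d}]=\prod_{k=0}^{s-1}\frac{n+k}{n-d+1+k}\le\Big(\frac{n_*}{n_*-1}\Big)^s .
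\]
This proves the last inequality in \eqref{price}.

{\it Sharpness.} Let $n_1=\dots=n_{d-1}=n_*\le n_d$, and let $q$ be the average of $p_1,\dots,p_{d-1}$. By symmetry and strict log-concavity, the first $d-1$ coordinates of its mode are equal. Their common value is $x=(n_*-1+\frac s{d-1})/(n-d+s)$. Evaluating $q/p_0$ there gives
\[
\frac{\max q}{\max p_0}\le x^s\prod_{k=0}^{s-1}\frac{n+k}{n_*+k}.
\]
The right side tends to $1/K$ if first $n_d\to\infty$ and then $d\to\infty$. For fixed counts, $\Vol(\Amin)\ge\alpha/\max q$, while $\Vol(A_0)\sim\alpha/\max p_0$ as $\alpha\to0$. So the volume ratio comes arbitrarily close to $K$. \qed

For non-integer $s$, the last two inequalities in \eqref{price} hold with $s$ replaced by $\lceil s\rceil$ in the constants and in \eqref{count}. Indeed, the smallest set for $\lceil s\rceil$ is robust for $s$ by Theorem \ref{thConv}, and $E[(1-W)^{1-d}]$ increases with $s$.

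For $s=1$ the proof also gives a recipe that needs no weights. The set $A$ in the first step is then a level set of $p_0$, whatever $\bar\lambda$ is. So enlarging $A_0$ to the level set with $n_*/(n_*-1)$ times its volume always produces a robust set.

\paradot{The union}
With many categories, a typical posterior draw has some coordinate that is of order $\log d$ times its mean. The corresponding vertex posterior favours this draw strongly. The union accommodates all vertices separately, and this is costly.

\begin{theorem}[Excess volume of the union]\label{thUnion}
Fix $\alpha$, an integer $s$, and $n_*$ satisfying \eqref{count}. Let all $d$ counts equal $n_*$. Then there is $\kappa>0$ such that for all large $d$,
\[
\textstyle\Vol\big(\bigcup_tA_t\big)\ \ge\ \kappa\,(\log d)^s\,\Vol(\Amin).
\]
\end{theorem}

\paradot{Proof}
Let $p$ be $p_0$ or $p_1$, and let $\pi=G/G_+$ have density $p$. Expanding $\log G_+$ about the mean of $G_+$ gives
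\[
-\log p(\pi)=\text{const}+(n_*-1)\sum_j\big(G_j/n_*-\log G_j\big)+O_P(1).
\]
After centring and division by $\sqrt d$, this tends in law to a nondegenerate normal distribution, the same for both choices of $p$. Adding an independent standard exponential variable to $-\log p(\pi)$ does not change the limit. The sum has density $e^{-u}\Vol\{p\ge e^{-u}\}$, which is log-concave in $u$ by Pr\'ekopa's theorem. Log-concave densities that converge in law to a continuous density converge uniformly \cite[Prop.~2]{CS}. So, if $c$ is the HPD threshold of $p$,
\begin{equation}\label{llt}
\Vol\{p\ge c/L\}\sim L\eta_d/c\qquad\text{whenever }\log L=o(\sqrt d),
\end{equation}
where $\eta_d$ is a positive constant times $d^{-1/2}$, again the same for both choices.

Let $c_0,c_1$ be the two thresholds. From \eqref{llt} with $L=1$ and from \eqref{price} we get $c_1=O(c_0)$. Let $\mathcal E=\{\max_in\pi_i\ge\frac12\log d\}$. Then
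\[
P_0(\mathcal E^c)\le\Pr[G_+>\tfrac32n]+\Pr[\max_iG_i<\tfrac34\log d]\le O(1/d)+(1-d^{-3/4})^d=o(\eta_d).
\]
The ratio $p_i/p_0$ is at least a positive constant times $(n\pi_i)^s$. Take $L=\kappa'(\log d)^s$ with $\kappa'>0$ small. Then $\bigcup_iA_i$ contains $\mathcal E\cap\{p_0\ge c_0/L\}$. The part of $\{p_0\ge c_0/L\}$ outside $\mathcal E$ has volume at most $LP_0(\mathcal E^c)/c_0$, which is negligible by \eqref{llt}. Hence $\Vol(\bigcup_iA_i)\ge(1-o(1))L\Vol(A_0)$. Now apply \eqref{price}. \qed

\section{Containment in the Union}\label{secCont}

The set $\Amin$ never has more volume than $\bigcup_tA_t$. We now ask whether it is a subset, first for general families and then for the IDM.

\begin{theorem}[General conditions for containment]\label{thGen}
\mbox{}
\begin{enumerate}
\item[(a)] If a family consists of all mixtures of densities $p_1,\dots,p_d$ as in Theorem \ref{thDual}, then its smallest robust credible set is the HPD region of one of its members.
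\item[(b)] Let $T$ be a compact connected metric space, and let $p_t(x)$ be densities that are jointly continuous on $T\times\mathbb R$. Suppose that each $p_t$ is positive exactly on an interval, on which it first strictly increases and then strictly decreases. Then every shortest robust credible interval lies in $\bigcup_tA_t$.
\end{enumerate}
\end{theorem}

\paradot{Proof}
Part (a) follows from Theorem \ref{thDual}, since the constraints for $p_1,\dots,p_d$ imply those for their mixtures.

In (b), the HPD intervals $A_t=[l_t,r_t]$ are unique and depend continuously on $t$. So their union is $[\min_tl_t,\max_tr_t]$. Suppose that $[l,r]$ is robust and $r>\max_tr_t$. If $P_t[l,r]=\alpha$, then $l>l_t$, and unimodality gives $p_t(l)>p_t(r)$. A small shift to the left therefore increases $P_t[l,r]$ for all $t$ near the compact set of binding constraints. The remaining constraints have uniform slack. After the shift all constraints are strict, so the interval can be shortened. The left endpoint is treated in the same way. \qed

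Part (b) covers the triangular and Gaussian intervals considered in \cite{Hut}. Together with Theorem \ref{thExact}, it proves containment for the IDM with $d=2$ under \eqref{count}. For $d\ge3$ a different argument is needed.

\paradot{Comparing depths}
Assume \eqref{count}, and let $\bar p=g_\lambda/\lambda_+$ be the mixture of Theorem \ref{thExact}. Measure the depth of a point $x$ below the mode by
\[
D(x)=\log\frac{\max\bar p}{\bar p(x)},\qquad D_t(x)=\log\frac{\max p_t}{p_t(x)}.
\]
Then $\Amin=\{D\le\bar w\}$ and $A_t=\{D_t\le w_t\}$, where $\bar w$ and $w_t$ are the $\alpha$-quantiles of $D$ under $\bar p$ and of $D_t$ under $p_t$. For interior $x$ put $t_i(x)=\lambda_ip_i(x)/g_\lambda(x)$. The arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
\frac{\bar p(y)}{\bar p(x)}=\prod_j\Big(\frac{y_j}{x_j}\Big)^{n_j-b}\sum_it_i(x)\Big(\frac{y_i}{x_i}\Big)^s\ \ge\ \frac{p_{t(x)}(y)}{p_{t(x)}(x)}.
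\end{equation}
Maximizing over $y$ shows that $D_{t(x)}(x)\le D(x)$. Hence containment holds if
\begin{equation}\label{suff}
\bar w\le w_{t(x)}\qquad\text{for all }x\in\Amin .
\end{equation}

Let $x^*$ be the mode of $\bar p$, and put $\mu=t(x^*)$ and $m_i=n_i-b+s\mu_i$. By \eqref{amgm}, $x^*$ is also the mode of $p_\mu$. So $x^*=m/m_+$, and
\begin{equation}\label{DXi}
D=D_\mu-\Xi,\qquad \Xi=\log\sum_i\mu_ie^{\ell_i},\qquad
\ell_i(x)=\sum_jh_{ij}\log\frac{x_j}{x^*_j},\qquad h_{ij}=s(\delta_{ij}-\mu_j).
\end{equation}
Conversely, for any $\mu\in\Delta$ these formulas define a mixture $\bar p\propto e^{-D}$ of vertex posteriors with mode $m/m_+$, and an HPD region $A=\{D\le\bar w\}$.

The two sides of \eqref{suff} turn out to differ only at order $n_*^{-2}$. To state the difference, put
\[
\eps=\frac1{\min_im_i},\quad \gamma=1-\max_i\mu_i,\quad
\chi_i=\frac{b-\frac12+\frac s2-s\mu_i}{m_i},\quad
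\Sigma_{ij}=\frac{s^2(\mu_i\delta_{ij}-\mu_i\mu_j)}{\sqrt{m_im_j}},
\]
and let $\bar\chi=\sum_i\mu_i\chi_i$ and
\begin{equation}\label{Bdef}
B=\frac{\tr\Sigma^2}4+\frac{s^2}6\sum_i\frac{\mu_i(1-\mu_i)}{m_i^2}\Big[3b-\frac32+s(1-2\mu_i)\Big]-\frac{s^2}2\Var_\mu(\chi).
\end{equation}

\begin{lemma}[Expansion of depths]\label{lemExp}
Fix $d,s,\alpha,b$. There are constants $\kappa_1,\kappa_2>0$ such that the following hold as $\eps\to0$, uniformly in the counts and in $\mu\in\Delta$.
\begin{enumerate}
\item[(a)] $w_t-w_\mu=O(\eps^2|t-\mu|)$ for $t\in\Delta$, and $\ell_i=O(\sqrt\eps)$ on $A$.
\item[(b)] $P_i(A)=\alpha-\kappa_1(\chi_i-\bar\chi)+O(\eps^2)$.
\item[(c)] $\bar w=w_\mu-\kappa_2B+O(\gamma\eps^3)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{secExp}. Part (b) locates the least favourable weights. By part (c), the sign of $B$ at these weights then decides which of the two depths is larger.

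\begin{theorem}[Containment in the IDM]\label{thCont}
\mbox{}
\begin{enumerate}
\item[(a)] For all $d,s,\alpha$ there is $n_0$ such that $\Amin\subseteq\bigcup_tA_t$ for the chances whenever $n_*\ge n_0$. The ratios of the counts may be arbitrary.
\item[(b)] Let $0<s<\frac32$ and $s\ne1$. There are $d$ and $\rho>0$ with the following property. For every $\alpha$, and $\mathbf n=(N,\dots,N,\lfloor\rho N\rfloor)$ with $N$ large enough, the set $\Amin\setminus\bigcup_tA_t$ for the log-odds has positive volume.
\end{enumerate}
\end{theorem}

\paradot{Proof}
Below, $\kappa$ denotes positive constants that do not depend on $\eps$.

(a) We have $\mu_i>0$ exactly when $\lambda_i>0$. Let $j$ maximize $\mu_j$, so that $\mu_j\ge1/d$. By \eqref{KKT} and Lemma \ref{lemExp}(b),
\[
\chi_i\le\chi_j+O(\eps^2)\ \text{ for all }i,\qquad \chi_i=\chi_j+O(\eps^2)\ \text{ if }\mu_i>0 .
\]
In particular, $\Var_\mu(\chi)\le\sum_{i\ne j}\mu_i(\chi_i-\chi_j)^2=O(\gamma\eps^4)$.

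For $b=1$ the bracket in \eqref{Bdef} equals $\frac12+2m_i\chi_i$. If $i\ne j$, then $\mu_i\le\frac12$. Hence $\chi_i\ge1/(2m_i)$ and the bracket is positive. For the index $j$ there are two cases. If $m_j=1/\eps$, then $m_j\chi_j\ge-O(\eps)$. Otherwise $m_i=1/\eps$ for some $i\ne j$, and
\[
\frac{s+1}{2m_j}\ \ge\ \chi_j\ \ge\ \frac\eps2-O(\eps^2).
\]
In both cases $m_j=O(1/\eps)$, and the $j$th bracket is at least $\frac14$ for small $\eps$. Therefore $B\ge\kappa\gamma\eps^2$. Lemma \ref{lemExp}(c) now gives $\bar w\le w_\mu-\kappa\gamma\eps^2$.

For $x\in\Amin$ we have $t_i(x)=\mu_ie^{\ell_i-\Xi}=\mu_i(1+O(\sqrt\eps))$. Summing over $i\ne j$ shows that $|t(x)-\mu|=O(\gamma\sqrt\eps)$. By Lemma \ref{lemExp}(a), $w_{t(x)}\ge w_\mu-O(\gamma\eps^{5/2})$. So \eqref{suff} holds for small $\eps$.

(b) Let $b=0$, $k=d-1$ and $\mu=(\frac1k,\dots,\frac1k,0)$. Then
\[
\chi_1=\frac{\frac{s-1}2-\frac sk}{m_1},\qquad \chi_d=\frac{s-1}{2m_d},\qquad
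B=\frac{s^2(k-1)}{k\,m_1^2}\Big[\frac{s^2}{4k}+\frac s6\Big(1-\frac2k\Big)-\frac14\Big].
\]
If $s<1$, choose $k=2$ and $\rho<1-s$. If $1<s<\frac32$, choose first $k$ and then $\rho$ large. In both cases $\eps$ is of order $1/N$, and $\chi_d\le\chi_1-\kappa\eps$ and $B\le-\kappa\eps^2$.

By symmetry, $P_i(A)=\alpha$ for $i\le k$. By Lemma \ref{lemExp}(b), $P_d(A)>\alpha$. Thus \eqref{KKT} holds and $A=\Amin$. By Lemma \ref{lemExp}(c), $\bar w\ge w_\mu+\kappa\eps^2$.

Take the point $x$ with $x_1=\dots=x_k>x_1^*$ and $D(x)=\bar w$. There $\Xi(x)=0$, so $D_\mu(x)=\bar w$. For $t\in\Delta$ and $a=\mathbf n+st$ we have exactly
\[
D_t(x)=D_\mu(x)+\sum_ia_i\log\frac{a_i}{m_i}+s\,t_d\log\frac{x_1x_d^*}{x_1^*x_d}.
\]
The last term is nonnegative. By Pinsker's inequality, the middle one is at least $\kappa\eps|t-\mu|^2$. With Lemma \ref{lemExp}(a) we get
\[
D_t(x)-w_t\ \ge\ \kappa\eps^2+\kappa\eps|t-\mu|^2-O(\eps^2|t-\mu|)\ >\ 0
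\]
for all $t\in\Delta$ once $\eps$ is small. By compactness, a neighbourhood of $x$ misses every $A_t$. This neighbourhood meets the convex body $\Amin$ in a set of positive volume. \qed

\begin{example}[Failure within Walley's range]\rm
Let $s=\frac54$. Take twenty categories with count $N$ and one with count $3N$. For the log-odds, $\chi_1\sim\frac1{16N}$ exceeds $\chi_{21}\sim\frac1{24N}$, and $B<0$. So for large $N$, the smallest robust set for the log-odds contains points that every individual HPD region excludes. For the chances, with the same data and the same priors, it contains no such point. \hfill$\diamondsuit$
\end{example}

\section{Conclusions}\label{secConc}

We have reduced the search for the smallest robust credible set in the IDM to a concave problem in $d$ variables, with no large-sample approximation. The solution shows that robustness to the whole IDM costs only a bounded factor in volume, however many categories there are. For $s=1$ and counts of at least ten, the factor is at most $10/9$. The union of HPD regions has no such guarantee. Whether the smallest set lies inside the union is a second-order matter for large counts, and the answer depends on the parametrization.

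Several cases remain open. For $d\ge3$, containment for the chances is proved only beyond a threshold $n_0(d,s,\alpha)$ that we have not made explicit. We know of no counterexample below it. With counts of 0 or 1, Theorem \ref{thConv} still applies, but the smallest set need not be a vertex solution. Finally, the mutual information does not define convex events, so its shortest robust credible interval is not covered by these results.

\appendix
\section{Expansion of the Depths}\label{secExp}

We prove Lemma \ref{lemExp}. To leading order, the depth of a posterior draw is Gamma distributed, and the first correction is a change of scale. This is the Bayesian Bartlett correction \cite{BG}. Here the scale can be read off from explicit normalizing constants.

We regard $m$ and $\mu$ as the free variables and allow real counts $n_i=m_i+b-s\mu_i$. The log-concavity shown in the proof of Theorem \ref{thExact} remains valid for these. Put $k=d-1$ and $c=b-\frac12$. Let $f^\circ$ and $w^\circ$ be the density and the $\alpha$-quantile of the Gamma$(k/2)$ law.

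\paradot{Coordinates}
Put $r_i=(\eps m_i)^{-1/2}$, $r_0=(\eps m_+)^{-1}$ and $v_i=\sqrt{x_i^*}$. Parametrize the open simplex by $z\perp v$ through
\[
x_i=\frac{x_i^*e^{r_iz_i}}S,\qquad S=1+r_0\sum_i\frac{e^{r_iz_i}-1-r_iz_i}{r_i^2}.
\]
Then $D_\mu=\Phi/\eps$ with $\Phi=r_0^{-1}\log S$, and $\ell_i=\sum_jh_{ij}r_jz_j$. The measure $\Vol$ is proportional to $J\,dz$, where $J=\prod_i(e^{r_iz_i}/S)^b$.

Near $z=0$, the functions $\Phi,\ell_i,\Xi,J$ are jointly smooth in $z$ and $\sigma=(r_0,r,v,\mu)$. This remains true when $\sigma$ ranges freely over the compact set given by $r_0,r_i\in[0,1]$, $|v|=1$ and $\mu\in\Delta$. All estimates below are therefore uniform. We have $\Phi=\frac12|z|^2+O(|z|^3)$ and $\Xi=O(|z|^2)$, and the Hessian of $\eps\Xi$ at $0$ is $\Sigma$. Since $\Sigma v=0$, the determinant of $I-\Sigma$ is the same on $v^\perp$ as on $\mathbb R^d$.

\paradot{The law of the depth}
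Let $\delta$ be a small auxiliary parameter, and let $\omega>0$ be a smooth weight with $\omega=1$ at $z=0$. By the Morse lemma with parameters, a local change of variables, smooth in $(\delta,\sigma)$, turns $\Phi-\delta\Xi$ into $\frac12|z|^2$. Spherical means of a smooth function are smooth in the squared radius. So the image of $\omega J\,dz$, restricted to a neighbourhood of $0$, under $\Phi-\delta\Xi$ has a density
\[
y^{k/2-1}a_\omega(y,\delta),\qquad 0<y\le y_0 .
\]
Here $a_\omega$ is positive and smooth in $(y,\delta,\sigma)$ up to $y=0$. Moreover,
\[
a_\omega(0,\delta)=a_1(0,\delta),\qquad a_1(0,\eps)=a_1(0,0)\det(I-\Sigma)^{-1/2}.
\]
The sublevel sets of $D$ and $D_\mu$ are convex in $x$, so they have no further components. On $0<u\le y_0/\eps$, each depth therefore has a density proportional to $u^{k/2-1}e^{-u}$ times an amplitude. The amplitudes are
\[
\begin{array}{ll}
a_1(\eps u,0)&\text{for $D_\mu$ under $p_\mu$},\\
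a_1(\eps u,\eps)&\text{for $D$ under $\bar p$},\\
a_\omega(\eps u,\eps)&\text{for $D$ under $p_i$, where $\omega=e^{\ell_i-\Xi}$}.
\end{array}
\]
Under each $P_t$, the density of $\zeta=z/\sqrt\eps$ is log-concave. Divided by its value at $0$, it tends locally uniformly to $e^{-|\zeta|^2/2}$. So it has uniformly exponential tails, and the range $u>y_0/\eps$ has probability smaller than every power of $\eps$.

We use the following {\em tilting rule}. Multiply one of these densities by $1+\beta u+O(\eta(1+u^2))$, where $\eta$ is a power of $\eps$ and $\beta^2+\eps|\beta|=O(\eta)$. Then its mass is multiplied by $1+\beta k/2+O(\eta)$. After normalization, the $\alpha$-quantile moves by $\beta w^\circ+O(\eta)$, and the probability below the old quantile changes by $-\beta w^\circ f^\circ(w^\circ)+O(\eta)$. This follows by integration, because each density equals $f^\circ(u)(1+O(\eps(1+u)))$ and $\int_0^w(u-\frac k2)f^\circ(u)\,du=-wf^\circ(w)$.

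\paradot{Normalizing constants}
Since $\sum_jh_{ij}=0$, the expectation of $e^{\ell_i}$ under $p_\mu$ is
\[
M_i=\prod_j\frac{\Gamma(m_j+b+h_{ij})}{\Gamma(m_j+b)\,m_j^{h_{ij}}}.
\]
That of $e^\Xi$ is $\bar M=\sum_i\mu_iM_i$. Stirling's series gives
\[
\log M_i=\sum_j\frac{h_{ij}^2+2ch_{ij}}{2m_j}-\sum_j\frac{h_{ij}^3+3ch_{ij}^2+(3c^2-\frac14)h_{ij}}{6m_j^2}+O(\eps^3).
\]
The averages of $h_{ij}$, $h_{ij}^2$, $h_{ij}^3$ over $i$ with weights $\mu_i$ are
\[
0,\qquad s^2\mu_j(1-\mu_j),\qquad s^3\mu_j(1-\mu_j)(1-2\mu_j).
\]
The first sum in $\log M_i$ equals $\frac12\tr\Sigma+s(\chi_i-\bar\chi)$. Also $\log\det(I-\Sigma)=-\tr\Sigma-\frac12\tr\Sigma^2+O(\eps^3)$. Combining these facts,
\begin{equation}\label{masses}
M_i/\bar M=1+s(\chi_i-\bar\chi)+O(\eps^2),\qquad
\bar M\det(I-\Sigma)^{1/2}=1-B+O(\eps^3).
\end{equation}

\paradot{Part (b)}
We have $a_\omega(\eps u,\eps)/a_1(\eps u,\eps)=1+\beta u+O(\eps^2u^2)$ with $\beta=O(\eps)$. The corresponding ratio of masses is $M_i/\bar M$. By the tilting rule and \eqref{masses}, $\beta=\frac{2s}k(\chi_i-\bar\chi)+O(\eps^2)$. This proves (b) with $\kappa_1=2sw^\circ f^\circ(w^\circ)/k$.

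\paradot{The main term in (c)}
The smooth function $a_1(y,\delta)a_1(0,0)/[a_1(0,\delta)a_1(y,0)]$ equals 1 when $y=0$ or $\delta=0$. At $(y,\delta)=(\eps u,\eps)$ it is thus $1+\beta u+O(\eps^3(1+u^2))$ with $\beta=O(\eps^2)$. The corresponding ratio of masses is $\bar M\det(I-\Sigma)^{1/2}$. So $\beta=-2B/k+O(\eps^3)$, and
\begin{equation}\label{main}
\bar w-w_\mu=-\kappa_2B+O(\eps^3),\qquad \kappa_2=2w^\circ/k .
\end{equation}

\paradot{Part (a) and the remainder in (c)}
For $w$ near $w^\circ$, the distribution function of $D_\mu$ under $p_\mu$, or of $D$ under $\bar p$, is
\[
\int_0^wu^{k/2-1}e^{-u}a_1(\eps u,\delta)\,du,\qquad \delta=0\ \text{ or }\ \delta=\eps,
\]
divided by the total mass. For $\delta=0$ the total mass is the Dirichlet integral
\[
\eps^{-k/2}\!\int e^{-D_\mu}J\,dz=\frac{\prod_iR_b(m_i)}{R_{db}(m_+)},\qquad
R_h(y):=\frac{\Gamma(y+h)\,e^y}{y^{y+h-1/2}}.
\]
For $\delta=\eps$ it is $\bar M$ times this. Stirling's series may be differentiated termwise, so $R_h(y)$ is smooth in $(h,1/y)$ up to $1/y=0$. Since $1/m_i=\eps r_i^2$ and $1/m_+=\eps r_0$, both distribution functions are restrictions of functions that are smooth in $(w,\eps,\sigma)$ up to $\eps=0$. By the implicit function theorem, $w_\mu$ and $\bar w$ are smooth in $(\eps,\sigma)$ and equal $w^\circ$ at $\eps=0$.

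The quantile $w_\mu$ depends on $m$ alone, and $w_t$ is its value at $m+s(t-\mu)$. This substitution changes $\eps$ by $O(\eps^2|t-\mu|)$ and $(r_0,r,v)$ by $O(\eps|t-\mu|)$. The derivatives of $w_\mu$ in $\sigma$ are $O(\eps)$, which gives the first claim in (a). For the second, note that $\Phi-\eps\Xi\le\eps\bar w$ on $A$, so $|z|=O(\sqrt\eps)$ there.

Finally, $B$ is $\eps^2$ times a function of $\sigma$. So the error in \eqref{main} is the third-order Taylor remainder of $\bar w-w_\mu$ in $\eps$, which is $\eps^3$ times a smooth function of $(\eps,\sigma)$. This function vanishes when $\mu$ is a vertex of $\Delta$, because then $\Xi=0$. It is therefore $O(\gamma)$. \qed

\section{Symbols}\label{secSymb}

\begin{tabular}{ll}
{\bf Symbol}&{\bf Meaning}\\[0.5ex]
$\Delta,\ e_i$&probability simplex and its vertices\\
$\mathbf n,\ n,\ n_*$&counts, their sum, their minimum\\
$s,\ t,\ \alpha$&prior strength, prior mean, credible level\\
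$b$&1 for the chances, 0 for the log-odds\\
$P_t,\ P_i,\ P_0$&IDM posterior, vertex posterior, Haldane posterior\\
$p_t,\ A_t$&density and HPD region of $P_t$\\
$\Amin$&smallest robust credible set\\
$g_\lambda,\ \bar p$&mixture of vertex densities and its normalization\\
$\Psi$&concave dual objective\\
$K$&sharp bound on $\Vol(\Amin)/\Vol(A_0)$\\
$D,\ D_t$&depth below the mode of $\bar p$ and of $p_t$\\
$\bar w,\ w_t$&$\alpha$-quantiles of the depths\\
$x^*,\ \mu$&mode of $\bar p$ and the relative mixture weights there\\
$B$&second-order coefficient \eqref{Bdef}
\end{tabular}

\begin{small}
\begin{thebibliography}{CPCM26}

\bibitem[AE17]{AE} L.~Al Labadi and M.~Evans. Optimal robustness results for relative belief inferences and the relationship to prior-data conflict. {\em Bayesian Analysis}, 12:705--728, 2017.

\bibitem[Bal88]{Bal} K.~Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. {\em Studia Mathematica}, 88:69--84, 1988.

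\bibitem[Ber05]{Ber} J.-M. Bernard. An introduction to the imprecise Dirichlet model for multinomial data. {\em International Journal of Approximate Reasoning}, 39:123--150, 2005.

\bibitem[BG90]{BG} P.~J. Bickel and J.~K. Ghosh. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. {\em Annals of Statistics}, 18:1070--1090, 1990.

\bibitem[Coo92]{Coo} F.~P.~A. Coolen. Imprecise highest density regions related to intervals of measures. Memorandum COSOR, Eindhoven University of Technology, 1992.

\bibitem[CPCM26]{CPCM} M.~Caprio, K.~Papagiannouli, S.~L. Chau, and S.~Mukherjee. Robust predictive uncertainty and double descent in contaminated Bayesian random features. arXiv:2602.19126, 2026.

\bibitem[CS10]{CS} M.~Cule and R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. {\em Electronic Journal of Statistics}, 4:254--270, 2010.

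\bibitem[CSH25]{CSH} M.~Caprio, Y.~Sale, and E.~H\"ullermeier. Conformal prediction regions are imprecise highest density regions. arXiv:2502.06331, 2025.

\bibitem[DW51]{DW} G.~B. Dantzig and A.~Wald. On the fundamental lemma of Neyman and Pearson. {\em Annals of Mathematical Statistics}, 22:87--93, 1951.

\bibitem[GK21]{GK} R.~Giacomini and T.~Kitagawa. Robust Bayesian inference for set-identified models. {\em Econometrica}, 89:1519--1556, 2021.

\bibitem[Hut09]{Hut} M.~Hutter. Practical robust estimators for the imprecise Dirichlet model. {\em International Journal of Approximate Reasoning}, 50:231--242, 2009. arXiv:0901.4137.

\bibitem[Pr\'e73]{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem[SBB93]{SBB} S.~Sivaganesan, L.~M. Berliner, and J.~Berger. Optimal robust credible sets for contaminated priors. {\em Statistics \& Probability Letters}, 18:383--388, 1993.

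\bibitem[Wal96]{Wal} P.~Walley. Inferences from multinomial data: learning about a bag of marbles. {\em Journal of the Royal Statistical Society B}, 58:3--57, 1996.

\bibitem[Was89]{Was} L.~Wasserman. A robust Bayesian interpretation of likelihood regions. {\em Annals of Statistics}, 17:1387--1393, 1989.

\end{thebibliography}
\end{small}
\end{document}
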